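\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hs}{H^{\mathrm{sdc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exactly Solvable Sub-Sources Determine the Gaussian Rate-Distortion Function under Individual Criteria up to a Universal Distortion Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the rate-distortion function (RDF) of a vector Gaussian source with a separate mean-square constraint on each component. The Hadamard rate gives the RDF in closed form, but only under the semidefinite condition (SDC), which can be exponentially unlikely. We show that this closed form nevertheless governs the general problem. For every positive definite covariance and all positive constraints, some sub-source satisfies the SDC once the constraints are divided by $2+\exp(1)<4.72$, and its Hadamard rate there is at least the original RDF. Hence exactly solvable sub-sources determine the RDF up to a distortion factor that depends on neither the source length nor the correlations. No factor below $4.18$ is possible. If the sub-source need not satisfy the SDC, the optimal factor is exactly $\exp(1)$. We also bound the dimension of the optimal reconstruction from both sides. For the two-type correlation (2TC) covariance with peripheral correlation $0<\rho_0<1$ and central correlation $0\le\rho_1\le\sqrt{\rho_0}$, we give a closed-form rate for arbitrary constraints and determine when it is exact. For fixed such correlations and independent uniform constraints, it is exact with probability tending to $\exp(-3/2)$, and its expected error in the total rate of $N$ components is $O(1/N)$.
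\end{abstract}

\section{Introduction}

Sensor readings and learned features are usually correlated, and some of them must be reproduced more accurately than others. The least rate at which such data can be stored is described by the rate-distortion function (RDF). For a Gaussian vector with covariance $K$, two fidelity criteria are standard.
\begin{itemize}
\item \textbf{Sum distortion criterion:} Only the total mean-square error is limited. Reverse water-filling gives the RDF for every $K$~\cite{cover}.
\item \textbf{Individual distortion criteria:} The error of component $i$ may not exceed $e_i$. The RDF $R(\ev)$ is then the value of a determinant maximization problem~\cite{xiao}. This is the setting considered here.
\end{itemize}

With $E=\diag(e_1,\dots,e_N)$, Hadamard's inequality gives
\begin{equation}\label{eq:had}
R(\ev)\ge\frac12\log\frac{\det K}{\det E},
\end{equation}
and equality is equivalent to the semidefinite condition (SDC) $K\succeq E$. The case $N=2$ is fully solved~\cite{xiao,lapidoth}, and two vector sources with one constraint each are studied in~\cite{stylianou}. For the two-type correlation (2TC) covariance, Chen \emph{et al.}~\cite[Theorem~3]{chen} describe the SDC by scalar inequalities and give the RDF explicitly when it holds. They also show that random constraints satisfy the SDC with exponentially small probability. Their extended paper~\cite{chen2} removes the SDC when the covariance is 2TC and the constraints are of two types. For a general covariance violating the SDC, both papers bound the dimension of the optimal reconstruction but leave the rate undetermined. In that case the right side of Eq.~\eqref{eq:had} can be arbitrarily negative.

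In this paper, we drop the SDC, the 2TC structure and all restrictions on the constraints, at the price of a universal factor in distortion. Let $\Hs(\ev)$ be the largest Hadamard rate among the sub-sources that satisfy the SDC. In Theorem~\ref{thm:main}, we prove that
\begin{equation}\label{eq:intro}
\Hs(\ev)\le R(\ev)\le\Hs\Big(\frac{\ev}{2+\exp(1)}\Big)
\end{equation}
for every $K\succ0$ and every positive $\ev$. Under the SDC, the left inequality is the known identity. In Theorem~\ref{thm:sharp}, we show that the constant is within $0.53$~dB of the best possible. The same two theorems give the optimal constant when all sub-sources are allowed. In Theorem~\ref{thm:dim}, we bound the reconstruction dimension from above and below. Next, in Theorem~\ref{thm:2tc}, we extend the 2TC formula of~\cite{chen} to a bound for arbitrary constraints. For positive peripheral correlation and correlations that are valid at every source length, we also give a closed-form rate together with its region of exactness. In Theorem~\ref{thm:prob}, we show that under uniform random constraints this region has limiting probability $\exp(-3/2)$, and that the expected error is $O(1/N)$.

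The main tool, Lemma~\ref{lem:select}, selects a principal submatrix that has both a large smallest eigenvalue and a large determinant. The restricted invertibility theorems of Bourgain and Tzafriri~\cite{bt} and of Spielman and Srivastava~\cite{ss} provide the first property on a large set. Nikolov's rounding for the maximum subdeterminant problem~\cite{nikolov} provides the second. Eq.~\eqref{eq:intro} needs both on the same set. We use the barrier potential of~\cite{bss,ss} and delete one index at a time, as Ravichandran does~\cite{ravi}. The new step is a deletion rule under which the losses in the determinant telescope.

\subsubsection*{Notation}
Logarithms are natural, $\log^+u=\max\{\log u,0\}$, and $\eu=\exp(1)$. Vectors are bold and are compared entrywise. We write $[N]=\{1,\dots,N\}$. The principal submatrix of $A$ on $S$ is $A[S]$, and an empty matrix has determinant $1$. The Frobenius norm is $\|\cdot\|_F$. A scalar function acts on a symmetric matrix through its eigenvalues.

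\section{System Model}

\subsection{Setup}
The source is $\xv\sim\mathcal N(0,K)$ with $K\succ0$ of order $N$, and the constraint vector is $\ev\in(0,\infty)^N$. The variances need not be normalized. For $S\subseteq[N]$, the \emph{sub-source} $\xv_S$ consists of the components in $S$.

\begin{definition}
The Hadamard rate of $S$ is
\[
H_S(\ev)=\frac12\log\frac{\det K[S]}{\det E[S]}.
\]
The set $S$ is \emph{admissible} at $\ev$ if $K[S]\succeq E[S]$. The empty set is always admissible. We put
\[
H(\ev)=\max_{S\subseteq[N]}H_S(\ev),\qquad \Hs(\ev)=\max_{S\text{ admissible at }\ev}H_S(\ev).
\]
\end{definition}

Thus, for an admissible $S$, the number $H_S(\ev)$ is the exact RDF of $\xv_S$.

\subsection{Definition of RDF}
One encoder observes a block of independent copies of $\xv$. The RDF $R(\ev)$ is the infimum of the rates, in nats per source vector, at which every component $i$ can be reproduced with average mean-square error at most $e_i$ in the limit of long blocks.

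\begin{lemma}[Xiao and Luo~\cite{xiao}]\label{lem:primal}
$R(\ev)$ is the minimum of $\frac12\log(\det K/\det D)$ over all $0\prec D\preceq K$ with $D_{ii}\le e_i$ for $i\in[N]$.
\end{lemma}

The minimizer $D^\star$ is unique by strict convexity, and the optimal reconstruction has covariance $K-D^\star$. We use the standard Lagrange dual, whose counterpart for per-antenna power constraints appears in~\cite{vu}. For $u\ge0$, let
\begin{equation}\label{eq:phi}
\varphi(u)=\min_{0<\theta\le1}(\theta u-\log\theta)=
\begin{cases}u,&u\le1,\\1+\log u,&u>1.\end{cases}
\end{equation}
For $\qv\ge0$, let $Q=\diag(\qv)$ and $M_\qv=K^{1/2}QK^{1/2}$.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
2R(\ev)=\max_{\qv\ge0}\big\{\tr\varphi(M_\qv)-\qv^\T\ev\big\}.
\end{equation}
For a maximizer $\qv$, we have $D^\star=K^{1/2}\Theta K^{1/2}$ with $\Theta=\varphi'(M_\qv)$, and $q_iD^\star_{ii}=q_ie_i\le1$. Moreover, for every positive vector $\dv$,
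\begin{equation}\label{eq:lip}
R(\ev)\le R(\dv)+\frac12\sum_{i=1}^N\log^+\frac{d_i}{e_i}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $D=K^{1/2}\Theta K^{1/2}$ with $0\prec\Theta\preceq I$. The Lagrangian for $2R(\ev)$ is $-\log\det\Theta+\tr(M_\qv\Theta)-\qv^\T\ev$. By Hadamard's inequality in an eigenbasis of $M_\qv$ and Eq.~\eqref{eq:phi}, its minimum is $\tr\varphi(M_\qv)-\qv^\T\ev$, attained only at $\Theta=\varphi'(M_\qv)$. A small multiple of $I$ is strictly feasible. Slater's theorem therefore gives Eq.~\eqref{eq:dual}, the form of $D^\star$, and $q_iD^\star_{ii}=q_ie_i$. The matrix $Q^{1/2}D^\star Q^{1/2}$ has the same eigenvalues as $\Theta M_\qv\preceq I$, so $q_ie_i\le1$.

For $\ev'\ge\ev$, inserting this $\qv$ in Eq.~\eqref{eq:dual} at $\ev'$ gives $2R(\ev)-2R(\ev')\le\sum_i(e_i'-e_i)/e_i$. Sum this bound over increasingly fine partitions of the segment from $\ev$ to $\max(\ev,\dv)$. Since $R(\max(\ev,\dv))\le R(\dv)$, Eq.~\eqref{eq:lip} follows.
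\end{IEEEproof}

\section{Source Compression with Arbitrary Covariance}

We first determine when one sub-source gives the RDF exactly. For $S\subseteq[N]$, define $B$ by $\mathbb E[\xv_{S^c}\mid\xv_S]=B\xv_S$, and let $C$ be the conditional covariance of $\xv_{S^c}$. Put
\begin{equation}\label{eq:dS}
d_i^S=e_i\quad(i\in S),\qquad d_j^S=C_{jj}+\sum_{i\in S}B_{ji}^2e_i\quad(j\notin S).
\end{equation}
These are the distortions obtained by coding $\xv_S$ with independent errors and estimating the other components linearly.

\begin{lemma}\label{lem:exact}
For every $S$, we have $R(\ev)\ge H_S(\ev)$, with equality if and only if $S$ is admissible and $\dv^S\le\ev$. If $S$ is admissible, then
\begin{equation}\label{eq:post}
R(\ev)-H_S(\ev)\le\frac12\sum_{j\notin S}\log^+\frac{d_j^S}{e_j}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $W:\xv\mapsto(\xv_S,\xv_{S^c}-B\xv_S)$ preserves volume, and $WKW^\T=K[S]\oplus C$. For a feasible $D$, the diagonal blocks of $WDW^\T$ are $D[S]$ and a matrix $C'\preceq C$. The inequalities of Fischer and Hadamard~\cite{horn} give $\det D\le\det E[S]\det C$, with equality exactly when $WDW^\T=E[S]\oplus C$. Since $\det K=\det K[S]\det C$, we obtain $R(\ev)\ge H_S(\ev)$.

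The matrix $D$ of the equality case has diagonal $\dv^S$, and it satisfies $D\preceq K$ exactly when $S$ is admissible. This proves the criterion. For admissible $S$, the criterion applied at $\dv^S$ gives $R(\dv^S)=H_S(\ev)$, and Eq.~\eqref{eq:lip} yields Eq.~\eqref{eq:post}.
\end{IEEEproof}

In general no set meets this criterion. The next lemma produces a good admissible set in all cases. For $L\succeq0$, define
\[
\Gamma(L)=\max\{\log\det L[S]:L[S]\succeq I\}.
\]

\begin{lemma}\label{lem:select}
For every $L\succeq0$ of order $n$ and every diagonal $X\succeq0$,
\begin{equation}\label{eq:select}
\Gamma(L)\ge\tr\varphi(L^{1/2}XL^{1/2})-(2+\eu)\tr X.
\end{equation}
\end{lemma}
\begin{IEEEproof}
In Steps 1--3 we take $X=I/\beta$ with $\beta>0$.

\textbf{Step 1 (deletion).} Let $\Phi=\tr(L+\beta I)^{-1}$. For nonempty $S$, the function $b\mapsto\tr(L[S]-bI)^{-1}$ increases from $0$ to $\infty$ on $(-\infty,\lambda_{\min}(L[S]))$. Let $b(S)$ be the point of this interval where it equals $\Phi$.

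Start from $S_1=[n]$, for which $b(S_1)=-\beta$. While $S_t$ is nonempty and $b_t:=b(S_t)<1$, put
\[
G_t=(L[S_t]-b_tI)^{-1}\succ0,\qquad f_t=\|G_t\|_F,\qquad n_t=|S_t|=n-t+1.
\]
Choose an index $i$ whose column $\mathbf g_t$ in $G_t$ has the largest norm, so that
\begin{equation}\label{eq:col}
\|\mathbf g_t\|^2\ge f_t^2/n_t.
\end{equation}
Put $\pi_t=(G_t)_{ii}$ and $S_{t+1}=S_t\setminus\{i\}$. Let the number of deletions be $\ell+1$, where $0\le\ell\le n-1$. The final set $S$ is empty or has $b(S)\ge1$. In both cases $L[S]\succeq I$.

By Cramer's rule,
\[
\det(L[S_{t+1}]-b_tI)=\pi_t\det(L[S_t]-b_tI).
\]
By the Schur complement formula, the matrix $G_t'=(L[S_{t+1}]-b_tI)^{-1}$, padded with zeros, equals $G_t-\mathbf g_t\mathbf g_t^\T/\pi_t$. It lies between $0$ and $G_t$, so
\begin{equation}\label{eq:drop}
\tr G_t'=\Phi-\|\mathbf g_t\|^2/\pi_t,\qquad\|G_t'\|_F\le f_t.
\end{equation}
In particular, $b_{t+1}>b_t$ whenever $S_{t+1}$ is nonempty. On $[b_t,b_{t+1}]$, the derivative of $\log\det(L[S_{t+1}]-bI)$ in $b$ is at least $-\Phi$. After the last deletion we raise $b$ only as far as $1$, so the total increase of $b$ is $1+\beta$. Therefore, whether or not $S$ is empty,
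\begin{equation}\label{eq:track}
\Gamma(L)\ge\log\det(L[S]-I)\ge\log\det(L+\beta I)-(1+\beta)\Phi+\sum_{t=1}^{\ell+1}\log\pi_t.
\end{equation}

\textbf{Step 2 (telescoping).} For $t\le\ell$, let $\delta_t=b_{t+1}-b_t$. Since $\tr G_{t+1}=\Phi$, Eq.~\eqref{eq:drop}, the resolvent identity and the Cauchy--Schwarz inequality give
\[
\frac{\|\mathbf g_t\|^2}{\pi_t}=\tr(G_{t+1}-G_t')=\delta_t\tr(G_{t+1}G_t')\le\delta_tf_{t+1}f_t.
\]
With Eq.~\eqref{eq:col}, this yields $\pi_t\ge f_t/(n_t\delta_tf_{t+1})$. For $t=\ell+1$, the relation $G_t^2\preceq f_tG_t$ gives $\|\mathbf g_t\|^2\le f_t\pi_t$, and hence $\pi_t\ge f_t/n_t$. Multiplying these bounds,
\[
\prod_{t=1}^{\ell+1}\pi_t\ge\frac{f_1}{n_1\cdots n_{\ell+1}\,\delta_1\cdots\delta_\ell}.
\]
We have $n_1\cdots n_{\ell+1}=n\binom{n-1}{\ell}\ell!$ and $\sum_{t\le\ell}\delta_t\le1+\beta$. For $\ell\ge1$, we use $\delta_1\cdots\delta_\ell\le((1+\beta)/\ell)^\ell$ and $\ell!\le\eu\sqrt\ell\,(\ell/\eu)^\ell$. The denominator is then at most
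\[
\eu n^2\binom{n-1}{\ell}\Big(\frac{1+\beta}{\eu}\Big)^{\ell}\le\eu n^2\Big(1+\frac{1+\beta}{\eu}\Big)^{n},
\]
and this also holds for $\ell=0$. Eq.~\eqref{eq:track} becomes
\begin{equation}\label{eq:pre}
\Gamma(L)\ge\log\det(L+\beta I)-(1+\beta)\Phi-n\log\Big(1+\frac{1+\beta}{\eu}\Big)+\log\frac{f_1}{\eu n^2}.
\end{equation}

\textbf{Step 3 (direct sums).} Apply Eq.~\eqref{eq:pre} to the direct sum of $p$ copies of $L$. The condition defining $\Gamma$ is checked block by block, so the left side is multiplied by $p$. So are the first three terms on the right. In the last term, $f_1$ becomes $\sqrt p\,f_1$ and $n$ becomes $pn$. Dividing by $p$ and letting $p\to\infty$ removes that term.

An eigenvalue $\beta u$ of $L$ contributes to the remaining three terms the amount
\[
\log(1+u)+\frac{u}{1+u}-\frac{1}{\beta(1+u)}-\log\Big(1+\frac{1+\eu}{\beta}\Big)\ge\varphi(u)-\frac{2+\eu}{\beta},
\]
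where we took $\theta=1/(1+u)$ in Eq.~\eqref{eq:phi}. Summing over the eigenvalues proves Eq.~\eqref{eq:select} for $X=I/\beta$.

\textbf{Step 4 (general weights).} By continuity, we may assume $X_{ii}=m_i/\beta$ with positive integers $m_i$. List the $i$-th column of $L^{1/2}$ exactly $m_i$ times, and let $L'$ be the Gram matrix of the list. Its order is $\beta\tr X$, and $L'/\beta$ has the same nonzero eigenvalues as $L^{1/2}XL^{1/2}$. A principal submatrix that uses a column twice is singular, so $\Gamma(L')=\Gamma(L)$. Applying the previous steps to $L'$ completes the proof.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $N$, every $K\succ0$ and every $\ev\in(0,\infty)^N$,
\begin{align}
\Hs(\ev)&\le R(\ev)\le\Hs\big(\ev/(2+\eu)\big),\label{eq:main1}\\
H(\ev)&\le R(\ev)\le H(\ev/\eu).\label{eq:main2}
\end{align}
If the SDC holds, both lower bounds equal $R(\ev)$.
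\end{theorem}
\begin{IEEEproof}
The lower bounds and the last assertion follow from Lemma~\ref{lem:exact}. Let $\qv$ attain the maximum in Eq.~\eqref{eq:dual}.

For Eq.~\eqref{eq:main1}, put $c=2+\eu$, $L=cE^{-1/2}KE^{-1/2}$ and $X=QE/c$. Then $\Gamma(L)=2\Hs(\ev/c)$ and $c\tr X=\qv^\T\ev$. Both $L^{1/2}XL^{1/2}$ and $M_\qv$ have the eigenvalues of $Q^{1/2}KQ^{1/2}$. The right side of Eq.~\eqref{eq:select} is thus $2R(\ev)$.

For Eq.~\eqref{eq:main2}, let $U=\diag(u_i)$ and $Y=\diag(y_i)$ be nonnegative. Expansion in principal minors gives
\begin{equation}\label{eq:minors}
\det(U+YK)=\sum_S\det K[S]\prod_{i\in S}y_i\prod_{i\notin S}u_i\le\exp(2H(\ev))\prod_{i=1}^N(u_i+y_ie_i).
\end{equation}
Use this at $\ev/\eu$ with $U=I$ and $Y=\eu Q$ to get $2H(\ev/\eu)\ge\log\det(I+\eu M_\qv)-\qv^\T\ev$. It remains to note that $\log(1+\eu u)\ge\varphi(u)$. This is immediate for $u\ge1$ and follows from concavity on $[0,1]$.
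\end{IEEEproof}

Theorem~\ref{thm:main} shows that every Gaussian source contains an exactly solvable sub-source that becomes at least as expensive as the whole source when its constraints are tightened by $6.74$~dB. The simpler Eq.~\eqref{eq:main2} is a rate-distortion counterpart of Nikolov's rounding bound~\cite{nikolov}. Eq.~\eqref{eq:dual} plays the role of his relaxation, and Eq.~\eqref{eq:minors} that of his averaging over random subsets. The following theorem limits any further improvement of the constants.

\begin{theorem}\label{thm:sharp}
Let $c>0$. If $R(\ev)\le H(\ev/c)$ for all $N$, $K$ and $\ev$, then $c\ge\eu$. If $R(\ev)\le\Hs(\ev/c)$ for all $N$, $K$ and $\ev$, then $c\ge9^{0.36}\,\eu^{0.64}>4.18$.
\end{theorem}
\begin{IEEEproof}
Let $N=\lceil k^{3/2}\rceil$, let $V$ be a $k\times N$ matrix with independent standard normal entries, and put $K_0=V^\T V/k$. Write $V_S$ for the columns in $S$. Fix $\alpha\in(0.64,0.96)$, and let
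\[
\psi(t)=\int_0^t\log(1-y)\,dy=-t-(1-t)\log(1-t).
\]
We claim that the following hold with probability tending to one as $k\to\infty$:
\begin{enumerate}
\item[(i)] $\log\det(VV^\T/N)\ge-o(k)$;
\item[(ii)] $\log\det K_0[S]\le k\psi(|S|/k)+o(k)$, uniformly over $|S|\le k$;
\item[(iii)] $\lambda_{\min}(K_0[S])<0.04$ for every $S$ of size $\lceil\alpha k\rceil$.
\end{enumerate}

The Gram determinant of $s\le d$ independent standard normal vectors in $\mathbb R^d$ is a product of independent $\chi^2$ variables with $d,\dots,d-s+1$ degrees of freedom~\cite{anderson}. Hence $\mathbb E[\det(VV^\T)^{-1}]\le(N-k-1)^{-k}$. By Markov's inequality, $\det(VV^\T)\ge(N-k-1)^k/k$ with probability at least $1-1/k$, which gives (i).

For (ii), let $p=\lceil k^{3/4}\rceil$ and use $\mathbb E[(\chi_d^2)^p]\le(d+2p)^p$. By Markov's inequality and a union bound, with probability at least $1-2^{-N}$ every set of size $s\le k$ satisfies
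\[
\det K_0[S]\le4^{N/p}\prod_{i=0}^{s-1}\frac{k-i+2p}{k}\le4^{N/p}\binom{k+2p}{2p}\prod_{i=0}^{s-1}\Big(1-\frac ik\Big).
\]
The first two factors are $\exp(o(k))$, and the logarithm of the last product is $k\psi(s/k)+O(\log k)$.

For (iii), fix $S$ and let $Z=\sum_j\max\{0.2-\zeta_j,0\}$, where the $\zeta_j$ are the singular values of $V_S/\sqrt k$. By the Marchenko--Pastur theorem~\cite{mp}, their empirical law converges to a law with support $[1-\sqrt\alpha,1+\sqrt\alpha]$. Since $1-\sqrt\alpha<0.2$, we have $\mathbb EZ\ge\eta k$ for some $\eta>0$ and all large $k$. The vector of singular values is $1$-Lipschitz from the Frobenius norm to the Euclidean norm~\cite{horn}, so $Z$ is a $1$-Lipschitz function of $V_S$. Gaussian concentration~\cite{blm} gives $P(Z=0)\le\exp(-\eta^2k^2/2)$. A union bound over at most $2^N$ sets proves (iii).

Fix $u\in(0,1)$ and, for each large $k$, a matrix $V$ satisfying (i)--(iii). Let $K=K_0+\varepsilon I$. Choose $\varepsilon>0$ so small that (ii) and (iii) hold for $K$ and that $H_S(u\one)<0$ for all $|S|>k$. The latter is possible because $\rank K_0=k$. Take $q_i=k/(Ncu)$ in Eq.~\eqref{eq:dual} and keep only the $k$ largest eigenvalues. Since $\varphi(y)\ge1+\log y$, property (i) gives
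\[
2R(cu\one)\ge-k\log(cu)-o(k).
\]
By (ii), $2H_S(u\one)\le kh(|S|/k)+o(k)$ for $|S|\le k$, where $h(t)=\psi(t)-t\log u$. The function $h$ increases on $[0,1-u]$, and its maximum is $h(1-u)=-\log u-1+u$.

The first hypothesis now forces $\log c\ge1-u$, and we let $u\to0$. For the second, take $u=0.04$. By (iii), every set admissible at $u\one$ has fewer than $\alpha k$ elements. Hence $\log c\ge-\log u-h(\alpha)$. As $\alpha\downarrow0.64$, the right side tends to $0.64+0.36\log9$.
\end{IEEEproof}

By Theorem~\ref{thm:sharp}, Eq.~\eqref{eq:main2} is optimal, and the best constant in Eq.~\eqref{eq:main1} lies between $6.21$~dB and $6.74$~dB. Admissible sets also control the dimension of the optimal reconstruction, for which \cite[Theorem~2]{chen} gives upper bounds. Let $\kappa(\ev)$ be the largest size of a set admissible at $\ev$.

\begin{theorem}\label{thm:dim}
For every $K\succ0$, every positive $\ev$ and every $c>1$,
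\[
(1-c^{-1})\,\kappa(c\ev)\le\rank(K-D^\star)\le\frac{\kappa(\ev/c)}{(1-c^{-1/2})^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $S$ be admissible at $c\ev$. The matrix $(E^{-1/2}D^\star E^{-1/2})[S]$ has trace at most $|S|$, so at least $(1-1/c)|S|$ of its eigenvalues are below $c$. On the span of their eigenvectors, $(E^{-1/2}(K-D^\star)E^{-1/2})[S]$ is positive definite. This proves the lower bound.

For the upper bound we use \cite[Theorem~2]{ss} in the following form. If $m$ unit vectors satisfy $\sum\mathbf w\mathbf w^\T\preceq pI$ and $0<\epsilon<1$, then some $\lfloor\epsilon^2m/p\rfloor$ of them have Gram matrix at least $(1-\epsilon)^2I$.

Take $\qv$ and $\Theta$ from Lemma~\ref{lem:dual}. If $q_i>0$, the $i$-th column $\mathbf w_i$ of $\Theta^{1/2}K^{1/2}E^{-1/2}$ is a unit vector, because $D^\star_{ii}=e_i$. Also,
\[
\sum_iq_ie_i\mathbf w_i\mathbf w_i^\T=\Theta M_\qv\preceq I,\qquad\sum_iq_ie_i=\tr(\Theta M_\qv)\ge\rank(I-\Theta)=\rank(K-D^\star).
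\]
Repeat $\mathbf w_i$ exactly $\lfloor pq_ie_i\rfloor$ times and put $\epsilon=1-c^{-1/2}$. The selected vectors have distinct indices, forming a set $S$ with $K[S]\succeq D^\star[S]\succeq E[S]/c$. Letting $p\to\infty$ gives $\kappa(\ev/c)\ge\epsilon^2\rank(K-D^\star)-1$. For a direct sum of copies of the problem, the optimizer is block diagonal by Fischer's inequality. Both $\kappa$ and the rank are therefore additive, and taking many copies removes the term $-1$.
\end{IEEEproof}

\section{Source Compression with 2TC Covariance}

\subsection{2TC Covariance as a Factor Model}
The 2TC covariance of~\cite{chen} has unit diagonal. The central component $x_1$ has correlation $\rho_1\ge0$ with each peripheral component $x_2,\dots,x_N$. Two peripheral components have correlation $\rho_0\in[0,1)$. The matrix is positive definite when $1+(N-2)\rho_0>(N-1)\rho_1^2$, and this holds for all $N$ exactly when $\rho_1^2\le\rho_0$. Put $\sigma=1-\rho_0$. Under the condition
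\begin{equation}\label{eq:cond}
0<\rho_0<1,\qquad\rho_1^2\le\rho_0,
\end{equation}
we have $K=\diag(\sigma_i)+\mathbf a\mathbf a^\T$, where
\[
a_1=\rho_1/\sqrt{\rho_0},\qquad a_i=\sqrt{\rho_0}\ \ (i\ge2),\qquad\sigma_i=1-a_i^2\ge0.
\]
Thus $x_i=a_iw+z_i$, with one standard normal factor $w$ and independent noises of variance $\sigma_i$. The next lemma allows any number of factors.

\begin{lemma}\label{lem:factor}
Let $K=\Sigma+AA^\T\succ0$, where $\Sigma=\diag(\sigma_i)\succeq0$ and $A$ has $r$ columns. Then $R(\ev)\le H(\ev)+r/2$ for every positive $\ev$. For each $r$, no smaller constant is valid for all such sources.
\end{lemma}
\begin{IEEEproof}
Let $e_i'=\max\{e_i,\sigma_i\}$. The variance of $x_i$ given any set of other components is at least $\sigma_i$. Hence some maximizer of $H_S(\ev')$ contains every $i$ with $e_i<\sigma_i$. Together with Eq.~\eqref{eq:lip}, this gives
\[
H(\ev)-H(\ev')\ge\frac12\sum_i\log\frac{e_i'}{e_i}\ge R(\ev)-R(\ev').
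\]
We may therefore assume $e_i\ge\sigma_i$ for all $i$. A maximizer in Eq.~\eqref{eq:dual} then has $q_i\sigma_i\le1$.

Adding $Q\Sigma$ to $Q^{1/2}AA^\T Q^{1/2}$ lowers no ordered eigenvalue and raises their sum by $\tr(Q\Sigma)$. Since $\varphi$ is $1$-Lipschitz and $\varphi(u)\le1+\log(1+u)$,
\[
\tr\varphi(M_\qv)\le\tr\varphi(A^\T QA)+\tr(Q\Sigma)\le r+\log\det(I+A^\T QA)+\tr(Q\Sigma).
\]
Eq.~\eqref{eq:minors} with $U=I-Q\Sigma$ and $Y=Q$ gives $\log\det(I+A^\T QA)\le2H(\ev)+\sum_iq_i(e_i-\sigma_i)$. Hence $2R(\ev)\le2H(\ev)+r$.

For sharpness, take $K=I+\one\one^\T$ and $\ev=(1+\delta)\one$ with $1/N\le\delta<1$. The choice $q_i=1/(N\delta)$ gives $2R(\ev)\ge\log(1/\delta)-1/(N\delta)$. With $\delta'=\log(1+\delta)$,
\[
2H(\ev)\le\sup_{m\ge0}\{\log(1+m)-m\delta'\}\le\log(1/\delta')-1+\delta'.
\]
The gap tends to $1/2$ as $N\to\infty$ and then $\delta\to0$. Both bounds add over direct sums, so $r$ copies give $r/2$.
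\end{IEEEproof}

\subsection{Characterization of the Exactness Region}
Under Eq.~\eqref{eq:cond}, define
\begin{equation}\label{eq:T}
T=\{i:e_i\le\sigma_i\},\qquad\gamma=\sum_{i\in T}\frac{a_i^2}{\sigma_i},\qquad
\tau=\frac1{1+\gamma}+\frac1{(1+\gamma)^2}\sum_{i\in T}\frac{a_i^2e_i}{\sigma_i^2}.
\end{equation}
The last sum is at most $\gamma$, so $\tau\le\min\{1,2/(1+\gamma)\}$. The following theorem does not assume the SDC, and all $N$ constraints may differ.

\begin{theorem}\label{thm:2tc}
Let $K\succ0$ be a 2TC covariance, and order the peripheral constraints as $e_2\le\dots\le e_N$. Then the function $H$ in Eq.~\eqref{eq:main2} is
\begin{equation}\label{eq:H2tc}
H(\ev)=\frac12\max_{0\le m\le N-1}\Bigg\{\sum_{i=2}^{m+1}\log\frac{\sigma}{e_i}+\log\Big(1+\frac{m\rho_0}{\sigma}\Big)+\log^+\frac{1-m\rho_1^2/(\sigma+m\rho_0)}{e_1}\Bigg\}.
\end{equation}
Suppose also that Eq.~\eqref{eq:cond} holds. Then $R(\ev)\le H(\ev)+\frac12$, and the rate
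\begin{equation}\label{eq:HT}
H_T(\ev)=\frac12\sum_{i\in T}\log\frac{\sigma_i}{e_i}+\frac12\log(1+\gamma)
\end{equation}
satisfies
\begin{equation}\label{eq:gapT}
0\le R(\ev)-H_T(\ev)\le\frac12\sum_{j\notin T}\log^+\frac{\sigma_j+a_j^2\tau}{e_j}.
\end{equation}
Moreover, $R(\ev)=H_T(\ev)$ if and only if no $e_j$ lies in its window $(\sigma_j,\sigma_j+a_j^2\tau)$.
\end{theorem}
\begin{IEEEproof}
Any $m$ peripheral components have covariance determinant $\sigma^m(1+m\rho_0/\sigma)$. Given them, $x_1$ has variance $1-m\rho_1^2/(\sigma+m\rho_0)$. For fixed $m$, it is best to take the $m$ smallest peripheral constraints, and to include $x_1$ when this variance exceeds $e_1$. This proves Eq.~\eqref{eq:H2tc}. The bound $\frac12$ is Lemma~\ref{lem:factor} with $r=1$.

The set $T$ is admissible because $K\succeq\diag(\sigma_i)$. The matrix determinant lemma gives $\det K[T]=(1+\gamma)\prod_{i\in T}\sigma_i$, and hence Eq.~\eqref{eq:HT}. Given $\xv_T$, the factor $w$ has mean $(1+\gamma)^{-1}\sum_{i\in T}a_ix_i/\sigma_i$ and variance $(1+\gamma)^{-1}$. Eq.~\eqref{eq:dS} therefore gives $d_j^T=\sigma_j+a_j^2\tau$ for $j\notin T$. The remaining claims follow from Lemma~\ref{lem:exact}.
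\end{IEEEproof}

Under the SDC, Eq.~\eqref{eq:H2tc} equals $H_{[N]}(\ev)$ and recovers the RDF of \cite[Theorem~3]{chen}. The SDC permits at most one peripheral constraint above $1-\rho_0$. In Theorem~\ref{thm:2tc}, any number of them may exceed this level, provided that they avoid one short window. If $T$ contains $m\ge1$ peripheral components, that window has length at most $2\sigma/m$. We next measure the gain in the random model of \cite[Theorem~4]{chen}.

\begin{theorem}\label{thm:prob}
Fix $\rho_0,\rho_1$ satisfying Eq.~\eqref{eq:cond}, and let $e_1,\dots,e_N$ be independent and uniform on $(0,1]$. Then
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}P\big(R(\ev)=H_T(\ev)\big)=\lim_{N\to\infty}P\big(R(\ev)=H(\ev)\big)=\eu^{-3/2}.
\end{equation}
Furthermore, $\mathbb E[R(\ev)-H_T(\ev)]=O(1/N)$, and $R(\ev)/N\to(1-\rho_0)/2$ in probability.
\end{theorem}
\begin{IEEEproof}
Condition on $T$ and $(e_i)_{i\in T}$. Since $\sigma_j+a_j^2=1$, the variables $u_j=(e_j-\sigma_j)/a_j^2$, $j\notin T$, are independent and uniform on $(0,1]$. (If $a_1=0$, then $1\in T$.) By Theorem~\ref{thm:2tc}, $R=H_T$ exactly when all $u_j\ge\tau$. Hence
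\[
P(R=H_T)=\mathbb E\big[(1-\tau)^{N-|T|}\big].
\]
The central component contributes a bounded amount to each sum in Eq.~\eqref{eq:T}. By the law of large numbers, almost surely
\[
\frac{N-|T|}{N}\to\rho_0,\qquad\frac\gamma N\to\rho_0,\qquad\frac1N\sum_{i\in T}\frac{a_i^2e_i}{\sigma_i^2}\to\frac{\rho_0}{2}.
\]
Thus $\tau\to0$ and $(N-|T|)\tau\to3/2$. Bounded convergence gives the first limit in Eq.~\eqref{eq:limit}.

Since $H_T\le H\le R$, for the second limit it suffices to show that $P(R=H>H_T)\to0$. On this event, a maximizing set $S\ne T$ is admissible by Lemma~\ref{lem:exact}. Almost surely $e_i<\sigma_i$ for all $i\in T$. Adding a missing element of $T$ would then increase $H_S$ strictly, so $S\supsetneq T$. Let
\[
\chi=\sum_{i\in T}\frac{a_i^2}{\sigma_i-e_i}.
\]
The peripheral contributions to $\chi$ are nonnegative and have infinite mean, so $\chi/N\to\infty$ almost surely. Suppose $\chi>0$ and pick $j\in S\setminus T$. Define $\mathbf y$, supported on $T\cup\{j\}$, by $y_j=1$ and $y_i=-a_ja_i/(\chi(\sigma_i-e_i))$ for $i\in T$. Then $\mathbf a^\T\mathbf y=0$, and admissibility gives
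\[
0\le\mathbf y^\T(K-E)\mathbf y=\sigma_j-e_j+a_j^2/\chi.
\]
Hence $u_j\le1/\chi$. The conditional probability that this holds for some $j\notin T$ is at most $\min\{1,N/\chi\}$, whose mean tends to zero.

Now consider the sum in Eq.~\eqref{eq:gapT}. A peripheral term vanishes unless $u_j<\tau$, and it is at most $\rho_0\tau/\sigma$. The central term, if present, is at most $\log^+(\tau/u_1)$, which has conditional mean $\tau$. Therefore
\[
2\,\mathbb E[R-H_T]\le\mathbb E[\tau]+\frac{N\rho_0}{\sigma}\,\mathbb E[\tau^2].
\]
The number $m$ of peripheral indices in $T$ is binomial with parameters $N-1$ and $\sigma$. We have $\tau\le2/(1+m\rho_0/\sigma)$ and $\mathbb E[1/((m+1)(m+2))]\le1/(N(N+1)\sigma^2)$. Thus $\mathbb E[\tau^2]=O(N^{-2})$, which proves the error bound. Finally, Eq.~\eqref{eq:HT} and the law of large numbers give $H_T/N\to\frac12\int_0^\sigma\log(\sigma/y)\,dy=\sigma/2$.
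\end{IEEEproof}

In Theorem~\ref{thm:prob}, the limiting probability is about $0.223$ for all correlations satisfying Eq.~\eqref{eq:cond}, whereas the SDC has exponentially small probability in the same model. The error $O(1/N)$ concerns the total rate, so the expected error per component is $O(1/N^2)$.

\subsection{Numerical Example}
Take $N=100$, $\rho_0=\rho_1=1/2$ and $e_i=i/100$. The SDC fails, and Eq.~\eqref{eq:had} gives only about $16.04$ nats. In Eq.~\eqref{eq:T} we have $T=[50]$, $\gamma=50$ and $\tau=1/34$, so $e_{51}$ is the only constraint in its window. Eq.~\eqref{eq:HT} gives $H_T=\frac12\log(51\cdot50^{50}/50!)$, and Eq.~\eqref{eq:gapT} yields $25.527\le R(\ev)\le25.533$.

\section{Conclusion}
We have shown that sub-sources satisfying the SDC determine the RDF of every nondegenerate vector Gaussian source, under arbitrary individual constraints, up to the factor $2+\eu$ in distortion. They also bound the reconstruction dimension from both sides. For 2TC sources satisfying Eq.~\eqref{eq:cond}, an explicit sub-source gives the exact RDF whenever the constraints avoid explicit windows, and its expected error vanishes under uniform random constraints. For a general covariance, our bounds involve a maximum over subsets and are not an exact formula. The best constant in Eq.~\eqref{eq:main1} lies between $4.18$ and $4.72$, and its value remains open.

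\end{document}
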